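# Near-Optimal Discretization Complexity of Consistency Models under the Variance Exploding Forward Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model generates in one step but is trained on a grid of $K$ time steps. For the variance exploding process and data of diameter $R$ in $\mathbb R^d$, the paper [VE] shows that $K=\tilde O(d^3R^4/\epsilon^4)$ exponentially decaying steps give Wasserstein-2 error $O(\epsilon)$. Under the same assumptions, we prove that $K=\tilde O(d+\sqrt{dR/\epsilon})$ steps suffice, and that this is optimal up to logarithms when $\epsilon\le R/d$. The bound for EDM steps improves by the same factor. Both results follow from a general bound $K=\tilde O(d+\sqrt d\,\Lambda/\epsilon)$, where $\Lambda$ is the Lipschitz constant of the one-step generator alone. For uniformly Lipschitz models, we also obtain a complexity that is polylogarithmic in $d$.

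## 1 Introduction

Diffusion models turn noise into data through many network evaluations. Consistency models (Song et al., 2023) replace these evaluations by a single one. In consistency distillation, a pretrained teacher takes one solver step between neighboring grid times, and a student learns to return the same output at both ends of the step. A coarse grid biases the student, while a fine grid makes training expensive. The number of steps $K$ needed for a given accuracy is called the discretization complexity.

Our starting point is *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited as [VE]. It treats the forward process and the decaying steps used in practice. Following Lyu et al. (2024), it multiplies each local solver error by a Lipschitz constant of the student and adds the results. This method loses in two places.

- **The local errors.** Their norms are added, and each is bounded in the worst case. Even the sharp worst-case bound carries a factor $d^{5/4}$ (Gao and Jiao, 2026).
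- **The Lipschitz constants.** The sum is dominated by the constants at small noise, although one-step generation evaluates the student only at the largest noise.

*How many steps does consistency distillation need, and which regularity of the student determines this number?*

**Theorem 1 (informal).** *Suppose that the data have bounded support, that the score and consistency errors are small in $L^2$, and that the generator is a $\Lambda$-Lipschitz function of standard Gaussian noise. With EDM steps of parameter $a$ between noise levels $T$ and $\delta$, error $O(\epsilon)$ in $W_2$ is reached with*
$$K=\tilde O\Big((T/\delta)^{1/a}\big(d+\sqrt d\,\Lambda/\epsilon\big)\Big).$$

Under the assumptions of [VE] and with the usual choice $a=7$, the exponent of $1/\epsilon$ falls from $59/14$ to $5/7$.

**Table 1.** Discretization complexity up to logarithms. Rows not marked VP (variance preserving) use the variance exploding process, and their upper bounds are for exponential steps. EDM steps multiply these upper bounds by $(T/\delta)^{1/a}$. Rows marked (∗) are consequences of earlier work derived in Section 2.

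| Reference | Lipschitz constant at noise $t$ | $K$ |
|---|---|---|
| Lyu et al. (2024), VP | $L$ | $Ld^{1/2}R^3(R^6\vee d^3)/\epsilon^7$ |
| Li, Huang and Wei (2024), VP, no teacher, $W_1$ | $L$ | $L^3d^{5/2}/\epsilon$ |
| [VE] | $R^2/t^2$ | $d^3R^4/\epsilon^4$ |
| [VE] with Gao and Jiao (∗) | $R^2/t^2$ | $d^{7/4}R^2/\epsilon^2$ |
| [VE] with Gao and Jiao (∗) | $\Lambda/t$ | $d^{5/4}\Lambda/\epsilon$ |
| **Theorem 1** | $\Lambda/T$ at $t=T$, otherwise arbitrary | $d+\sqrt d\,\Lambda/\epsilon$ |
| **Corollary 1** | $R^2/t^2$ | $d+\sqrt{dR/\epsilon}$ |
| **Theorem 2** (lower bound, $\epsilon\le R/d$) | $R^2/t^2$ | $\sqrt{dR/\epsilon}$ |
| **Corollary 2** (Euler teacher) | $L$ | $\min\{d+LR/\epsilon,\ L^2R^2/\epsilon^2\}$ |
| **Corollary 3** (clipped output) | arbitrary | $dR^2/\epsilon^2$ |

Our contributions are the following.

- We improve the main theorem of [VE] in $d$, $R$ and $\epsilon$ without adding an assumption.
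- We show that the intermediate Lipschitz constants need not enter $K$. They affect only the accuracy required of the score.
- We prove a matching lower bound at high accuracy, and we show that an additive term polynomial in $d$ is necessary.

## 2 Related Work

**Diffusion models with reverse PFODE.** Brosse and Dalalyan (2026) bound the $L^2$ acceleration of the probability flow ODE (PFODE) by $O(d^{3/2}/t)$ for all data. Gao and Jiao (2026) find the sharp order $d^{5/4}/t$. In the notation of Sections 3 and 4, inserting this into the argument of [VE] gives a discretization error $O(d^{5/4}\eta\sum_kL_{k+1}h_k)$. This yields the rows (∗) of Table 1.

Several of our tools have precedents. Verbii (2026) treats an inverse DDIM step as a convex program. Our estimate for a chain of inverse steps adapts the energy method for implicit schemes of Nochetto, Savaré and Verdi (2000). Benton et al. (2024) and Reeves and Pfister (2025) control stochastic samplers by telescoping the minimum mean square error. Li, Wei, Chi and Chen (2024) track density ratios along deterministic samplers and obtain total variation bounds nearly linear in $d$.

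**Consistency models.** Lyu et al. (2024), Li, Huang and Wei (2024) and Dou et al. (2024) study the variance preserving process. We take their rates from the comparison in [VE]. Yang et al. (2025), apparently a revised version of [VE], treat the same setting as we do. We recall their exponent of $1/\epsilon$ as being at least three, but have not rechecked the statement. Jain et al. (2025) and Spagnoletti et al. (2026) analyze multi-step sampling, which we do not consider.

## 3 Diffusion and Consistency Models

### 3.1 The Diffusion Models

**The forward process.** Let $X\sim q_0$ and $Z\sim\mathcal N(0,I_d)$ be independent. At time $t$, the variance exploding process has the law $q_t$ of $X_t=X+tZ$.

**The reverse process.** The PFODE $\dot y=-t\nabla\log q_t(y)$ transports these laws. We index the grid in the direction of generation, $T=t_0>\dots>t_K=\delta$, and put
$$h_k=t_k-t_{k+1},\qquad \eta_k=h_k/t_{k+1},\qquad \eta=\max_k\eta_k .$$
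Given a score estimate $s_\phi$, the teacher step is
$$\hat y_k(y)=y+c_k\,s_\phi(y,t_k).$$
The *Euler teacher* of Song et al. (2023) has $c_k=t_kh_k$. The *frozen-score teacher* of [VE, Eq. (3)] has $c_k=(t_k^2-t_{k+1}^2)/2$. Our results cover both unless stated otherwise.

### 3.2 The Consistency Models

Let $f_k:\mathbb R^d\to\mathbb R^d$ be the student at noise $t_k$, with the boundary condition $f_K=\mathrm{id}$. Training makes $f_k$ close to $f_{k+1}\circ\hat y_k$ under $q_{t_k}$. The generated law is $p_\theta=f_0\sharp\mathcal N(0,T^2I_d)$.

**The stepsize.** For $1\le a<\infty$, the EDM grid (Karras et al., 2022) is
$$t_k=(T^{1/a}-kh)^a,\qquad h=(T^{1/a}-\delta^{1/a})/K .$$
The value $a=\infty$ denotes the exponential grid $t_k=T(\delta/T)^{k/K}$. On all these grids, $\eta_k$ is nondecreasing in $k$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants, and tildes hide logarithms of the parameters. Throughout, $3\delta\le R\le T$, and
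$$A=(T/\delta)^{1/a},\quad \ell=\log(T/\delta),\quad N=KdT/\delta,\quad D=2d+20\log N,\quad \kappa=4\eta\ell D .$$

## 4 Discretization Complexity of Consistency Models

The first three assumptions are those of [VE].

**Assumption 1.** $q_0$ is supported on a compact set that contains $0$ and has diameter at most $R$.

**Assumption 2.** For $k<K$, $\|s_\phi(X_{t_k},t_k)-\nabla\log q_{t_k}(X_{t_k})\|\le\epsilon_{\rm score}/t_k$.

**Assumption 3.** For $k<K$, $\|f_k(X_{t_k})-f_{k+1}(\hat y_k(X_{t_k}))\|\le\epsilon_{\rm cm}h_k$.

**Assumption 4.** Each $f_k$ is $L_k$-Lipschitz for some finite $L_k$.

The fourth assumption of [VE] is the special case $L_k=R^2/t_k^2$. Define
$$\Lambda=TL_0,\qquad \mathcal E=T\epsilon_{\rm cm}+\epsilon_{\rm score}\sum_{k<K}L_{k+1}h_k .$$
Thus $\Lambda$ is a Lipschitz constant of the generator $z\mapsto f_0(Tz)$, and $\mathcal E$ is the total learning error.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\eta_k$ be nondecreasing, and let $\kappa\le1$. Then*
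$$W_2(p_\theta,q_0)\le\frac{\Lambda R}{T}+7\Lambda\sqrt d\,\ell\,\eta+2\mathcal E+2\sqrt d\,\delta. \tag{1}$$
*In particular, suppose that $\delta=\epsilon/\sqrt d$, $\Lambda R/T\le\epsilon$ and $\mathcal E\lesssim\epsilon$. For every $a\in[1,\infty]$, the EDM grid gives error $O(\epsilon)$ with*
$$K=\tilde O\big(A\,(d+\sqrt d\,\Lambda/\epsilon)\big).$$

**Corollary 1.** *Let Assumptions 1–4 hold with $L_k=R^2/t_k^2$, and let $\epsilon\le R/3$. Take $T=R^{3/2}/\sqrt\epsilon$, $\delta=\epsilon/\sqrt d$, $\epsilon_{\rm cm}\le\epsilon/T$ and $\epsilon_{\rm score}\le\epsilon\delta/R^2$. Then $W_2(p_\theta,q_0)\lesssim\epsilon$ with*
$$K=\tilde O\Big(d^{\frac1{2a}}(R/\epsilon)^{\frac3{2a}}\big(d+\sqrt{dR/\epsilon}\big)\Big).$$

These are the parameters of [VE], except that our score tolerance is larger by a logarithm. The bound in [VE] has the same prefactor, with $d^3R^4/\epsilon^4$ in place of $d+\sqrt{dR/\epsilon}$.

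**Remark 1.** The profile $R^2/t^2$ is restrictive at large noise, since it gives $\Lambda=\sqrt{R\epsilon}$. By the Gaussian Poincaré inequality, the output then has standard deviation at most $\sqrt{R\epsilon}$ in every direction. This is why the exponent of $1/\epsilon$ in Corollary 1 can be below one. Theorem 1 does not have this restriction, because $\Lambda$ is free.

### 4.1 Other Lipschitz Profiles

A uniform Lipschitz constant removes the dimension from the accuracy term.

**Corollary 2.** *Use the Euler teacher, and let Assumptions 1–4 hold with $L_k\le L$ for all $k$. Up to an absolute constant, the second term of (1) can be replaced by*

1. *$LR\,\ell^{3/2}\eta$, under the grid conditions of Theorem 1;*
2. *$LR\,\ell\sqrt\eta\,\log N$, on any grid with $\eta\le1$.*

*If the other three terms are $O(\epsilon)$, then $K=\tilde O(A\min\{d+LR/\epsilon,\ L^2R^2/\epsilon^2\})$ suffices.*

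For well-separated modes, an accurate generator must have a large Lipschitz constant. Clipping the output then caps the complexity.

**Corollary 3.** *Let $\Pi$ be the projection onto $\{|x|\le R\}$. Under the hypotheses of (1),*
$$W_2(\Pi\sharp p_\theta,q_0)\lesssim R\sqrt{\kappa+R/T}+\mathcal E+\sqrt d\,\delta .$$
*For $T=R^3/\epsilon^2$, $\delta=\epsilon/\sqrt d$ and $\mathcal E\lesssim\epsilon$, it suffices to take $K=\tilde O(A\,dR^2/\epsilon^2)$.*

### 4.2 Lower Bounds

Fix $\Lambda>0$, $\epsilon\le R/3$, $\delta=\epsilon/\sqrt d$, $T\ge\max\{R,\Lambda R/\epsilon\}$ and $0<\epsilon_{\rm score}\le\epsilon/R$. Put
$$\sigma_*=\frac16\min\Big\{\Lambda,\ \frac{R}{\sqrt{d+\log(1/\epsilon_{\rm score})}}\Big\}.$$
Call an instance $(q_0,s_\phi,f)$ *admissible* if it satisfies Assumptions 1–4 with $L_k=\Lambda/t_k$. For $\Lambda=R^2/T$, an admissible instance satisfies all the assumptions of [VE].

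**Theorem 2.** *Fix either teacher and any grid with $\sum_k\eta_k^2\le1$.*

1. *If $K\le\sigma_*\sqrt d/(36\epsilon)$, there is an admissible instance with zero consistency error and*
$$W_2(p_\theta,q_0)\ge\frac{\sigma_*\sqrt d}{12K}.$$
*All its maps $f_k$ are $2$-Lipschitz. For the Euler teacher, this holds on every grid.*
2. *Suppose that $\sigma_*\ge4\delta$, $\epsilon_{\rm cm}>0$ and*
$$K\le\frac1{288}\sqrt{\frac{d}{\log\big(e+\Lambda/(\epsilon_{\rm cm}\min_kh_k)\big)}} .$$
*Then there is an admissible instance whose generator is $12\delta$-Lipschitz and for which $W_2(p_\theta,q_0)\ge\Lambda/4$.*

Take the parameters of Corollary 1 with $\epsilon\le R/d$. Then $\sigma_*\sqrt d=\tilde\Omega(\sqrt{dR\epsilon})$ and $d\le\sqrt{dR/\epsilon}$. By part 1, the optimal complexity over these grids is
$$\tilde\Theta\big(\sqrt{dR/\epsilon}\big),$$
and exponential steps attain it. Part 2 shows that (1) fails without a dimension-dependent condition on the grid.

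### 4.3 Proof Sketch and Technique Novelty

**Proof sketch.** We rescale each state by its noise level. Starting at the data end, we invert the exact-score teacher steps and obtain a chain $V_K,\dots,V_0$. The consistency residuals telescope exactly along this chain, so no solver error appears at intermediate times. The solver error appears once, as the distance from $V_0$ to the exact flow, and only the generator acts on it.

**The distance to the exact flow.** Inverse steps are nonexpansive. An inequality between posterior distributions lets the Euler errors accumulate in square, and the squares telescope through the minimum mean square error. The total is $\tilde O(\sqrt d\,\eta)$ (Lemma 1).

**The change of measure.** Assumption 3 controls residuals under the forward marginals, which are not the laws of the $V_k$. We show that, once $\eta\le1/\tilde O(d)$, the density ratios are bounded outside an event of very small probability (Lemma 2). A constant bound is enough, because the ratios multiply only the learning error. This is why the cost $d$ is additive.

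## 5 Conclusion

The grid size needed for consistency distillation can be bounded through the regularity of the one-step generator alone. Under the assumptions of [VE], this reduces the complexity with exponential steps from $\tilde O(d^3R^4/\epsilon^4)$ to $\tilde O(d+\sqrt{dR/\epsilon})$, which is optimal up to logarithms for $\epsilon\le R/d$.

**Future work and limitation.** For the additive term, we leave a gap between $\sqrt d$ and $d$. We do not prove that the factor $A$ is optimal, or that $\sqrt d\,\Lambda/\epsilon$ is optimal when $\Lambda\gg R/\sqrt d$. As in [VE], the learning errors are assumed and are not derived from a training algorithm.

## References

- [VE] *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process.* Manuscript.
- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
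- Brosse, Dalalyan (2026). Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.
- Dou et al. (2024). Provable statistical rates for consistency diffusion models. arXiv:2406.16213.
- Gao, Jiao (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Jain, Huang, Ma, Zhang (2025). Multi-step consistency models: fast generation with theoretical guarantees. arXiv:2505.01049.
- Karras, Aittala, Aila, Laine (2022). Elucidating the design space of diffusion-based generative models. NeurIPS.
- Li, Huang, Wei (2024). Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802.
- Li, Wei, Chi, Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
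- Lyu, Chen, Feng (2024). Sampling is as easy as keeping the consistency. ICML.
- Nochetto, Savaré, Verdi (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math.
- Reeves, Pfister (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.
- Song, Dhariwal, Chen, Sutskever (2023). Consistency models. ICML.
- Spagnoletti et al. (2026). Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414.
- Verbii (2026). One inverse step is a convex program. arXiv:2608.23094.
- Yang, Jiang, Chen, Li (2025). Improved discretization complexity analysis of consistency models. ICML, PMLR 267.

# Appendix

## A The Analysis for Consistency Models

**Rescaled variables.** Put $\lambda=1/t$ and $u=y/t$, and let $\varphi$ be the standard Gaussian density. The density of $\lambda X+Z$, the posterior of $X$, and the posterior mean are
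$$\rho_\lambda(u)=\int\varphi(u-\lambda x)\,q_0(dx),\quad \pi_{\lambda,u}(dx)=\frac{\varphi(u-\lambda x)\,q_0(dx)}{\rho_\lambda(u)},\quad m_\lambda(u)=\int x\,\pi_{\lambda,u}(dx).$$
Let $C_\lambda(u)=\lambda^2\operatorname{Cov}(\pi_{\lambda,u})$. Differentiation under the integral gives
$$\lambda\nabla m_\lambda=C_\lambda,\qquad \partial_\lambda\rho_\lambda+\operatorname{div}(\rho_\lambda m_\lambda)=0,\qquad \nabla\log q_t(y)=\frac{m_\lambda(u)-y}{t^2}. \tag{2}$$

The field $m_\lambda$ is smooth, bounded and Lipschitz in $u$. Let $U(\lambda)$ solve the rescaled PFODE $U'=m_\lambda(U)$ with $U(1/\delta)=X/\delta+Z$. By (2), $U(\lambda)\sim\rho_\lambda$. A grid index $k$ on $U,\rho,m,C$ means evaluation at $\lambda_k=1/t_k$. Note that $\lambda_{k+1}=(1+\eta_k)\lambda_k$.

With the exact score, the teacher step becomes
$$\Phi_k(u)=(1+\gamma_k)u+\lambda_k(\eta_k-\gamma_k)m_k(u). \tag{3}$$
Here $\gamma_k=0$ for the Euler teacher, and $\gamma_k=\eta_k^2/(2+2\eta_k)$ for the frozen-score teacher. In both cases $0\le\gamma_k\le\min\{\eta_k,\eta_k^2/2\}$, so
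$$\nabla\Phi_k=(1+\gamma_k)I+(\eta_k-\gamma_k)C_k\succeq I. \tag{4}$$
Hence $\Phi_k$ is the gradient of a smooth $1$-strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$ with a $1$-Lipschitz inverse.

Let $F_k(u)=f_k(t_ku)$. It is $\Lambda_k$-Lipschitz, where $\Lambda_k=t_kL_k$ for $k<K$ and $\Lambda_K=\delta$. Define the residual $r_k=F_k-F_{k+1}\circ\Phi_k$. Since $c_k\le t_kh_k$, Assumptions 2–4 give
$$\varepsilon_k:=\|r_k(U_k)\|\le h_k(\epsilon_{\rm cm}+L_{k+1}\epsilon_{\rm score}),\qquad\text{so}\qquad \sum_k\varepsilon_k\le\mathcal E. \tag{5}$$

Finally, $\sum_k\log(1+\eta_k)=\ell>1$. The condition $\kappa\le1$ implies $\eta\le1/4$, and then
$$\sum_k\eta_k\le\tfrac32\ell,\qquad K\eta\ge1. \tag{6}$$

**The inverse chain.** For $0\le i<j\le K$, set
$$V_j=U_j,\qquad V_k=\Phi_k^{-1}(V_{k+1})\quad(i\le k<j).$$
The following two lemmas hold under the hypotheses of (1). They are proved in Appendix B.

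**Lemma 1.** *With $g=\min\{d,R^2/t_j^2\}$,*
$$\|V_i-U_i\|\le3\eta\sqrt{g\ell}+\sqrt d\sum_{k=i}^{j-1}\gamma_k\le4\eta\ell\sqrt d .$$

**Lemma 2.** *There is an event $G$ with $\mathbb P(G^c)\le N^{-4}$ such that, for $i\le k<j$ and every measurable $\psi\ge0$,*
$$\mathbb E[\psi(V_k)\mathbf 1_G]\le e^\kappa\,\mathbb E\psi(U_k).$$

**Proposition 1.** *Under the hypotheses of (1),*
$$\|F_i(U_i)-F_j(U_j)\|\le\Lambda_i\|V_i-U_i\|+2\sum_{k=i}^{j-1}\varepsilon_k+3(\Lambda_i+\Lambda_j)\frac{\eta R}{T}.$$

**Proof.** Let $\Gamma=F_i(V_i)-F_j(V_j)=\sum_{k=i}^{j-1}r_k(V_k)$. Lemma 2 with $\psi=|r_k|^2$ gives
$$\|\Gamma\mathbf 1_G\|\le\sqrt e\,\sum_{k=i}^{j-1}\varepsilon_k. \tag{7}$$
The inverse steps are nonexpansive, so $\Gamma$ is a $(\Lambda_i+\Lambda_j)$-Lipschitz function of $U_j$, which has the law of $\lambda_jX+Z$. Comparison with an independent copy gives
$$\|\Gamma-\mathbb E\Gamma\|_{L^4}\le(\Lambda_i+\Lambda_j)\big(R/\delta+2\sqrt d\big)\le2(\Lambda_i+\Lambda_j)\,dR/\delta .$$
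By Hölder's inequality and $1/K\le\eta$,
$$\|\Gamma\mathbf 1_{G^c}\|\le N^{-2}|\mathbb E\Gamma|+N^{-1}\|\Gamma-\mathbb E\Gamma\|_{L^4}\le\tfrac19\|\Gamma\|+2(\Lambda_i+\Lambda_j)\frac{\eta R}T .$$
Add (7) and absorb the finite term $\|\Gamma\|/9$. This bounds $\|\Gamma\|$ by the last two terms of the claim. The first term comes from $\|F_i(U_i)-F_i(V_i)\|\le\Lambda_i\|U_i-V_i\|$. ∎

**Proof of Theorem 1.** Coupling $Z$ with $Z+X/T$ gives $W_2(p_\theta,F_0\sharp\rho_{\lambda_0})\le\Lambda R/T$. Also $F_K(U_K)=X+\delta Z$. Proposition 1 and Lemma 1 with $(i,j)=(0,K)$ therefore give
$$W_2(p_\theta,q_0)\le\frac{\Lambda R}T+4\Lambda\eta\ell\sqrt d+2\mathcal E+3(\Lambda+\delta)\eta+\sqrt d\,\delta ,$$
which implies (1).

On the EDM grid, $1+\eta_k=(1+h/t_{k+1}^{1/a})^a$. Hence
$$\log(1+\eta)\le a(A-1)/K\le A\ell/K .$$
The resulting bound $\log(1+\eta)\le A\ell/K$ also holds for $a=\infty$. Thus $\eta\le2A\ell/K$ whenever $K\ge A\ell$. Both $\kappa\le1$ and $\Lambda\sqrt d\,\ell\eta\le\epsilon$ follow from
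$$K\ge8A\ell^2\big(D+\sqrt d\,\Lambda/\epsilon\big).$$
Since $D$ depends only logarithmically on $K$, the stated complexity follows. ∎

**Proof of Corollary 1.** Here $\Lambda=R^2/T=\sqrt{R\epsilon}$, $\Lambda R/T=\epsilon$ and $T/\delta=\sqrt d\,(R/\epsilon)^{3/2}$. Moreover,
$$\sum_kL_{k+1}h_k=R^2\sum_k(1+\eta_k)\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)\le\frac{2R^2}\delta .$$
So $\mathcal E\le3\epsilon$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Only the bound on $\|F_0(U_0)-F_K(U_K)\|$ changes.

*Part 1.* Cut the grid into consecutive blocks $[i,j]$, ending each block when $t_i/t_j$ first reaches $2$ or when $j=K$. There are $O(\ell)$ blocks, and each has $t_i/t_j\le3$. Since $\gamma_k=0$, Lemma 1 gives
$$\Lambda_i\|V_i-U_i\|\le Lt_i\cdot3\eta\sqrt\ell\,R/t_j\le9LR\eta\sqrt\ell .$$
The last term of Proposition 1 is at most $6LR\eta$. Summing over the blocks proves part 1.

*Part 2.* We use the notation of Appendix D, with $\lambda=\lambda_k$ and $\omega_k=\omega(\lambda_k)$. We have $U_{k+1}-\Phi_k(U_k)=\lambda\eta_k\big(\bar M(\lambda_{k+1})-M(\lambda)\big)$, and so
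$$\|F_k(U_k)-F_{k+1}(U_{k+1})\|\le\varepsilon_k+L\eta_k\|\bar M(\lambda_{k+1})-M(\lambda)\| .$$
Differentiating the posterior along the flow gives
$$M'(\mu)=\int(x-M(\mu))\,\langle U(\mu)-\mu x,\ x-M(\mu)\rangle\,\pi_{\mu,U(\mu)}(dx).$$
Since $|x-M(\mu)|\le R$, it follows that $\|M'(\mu)\|\le R^2\sqrt d$. For $\mu_0=\lambda+\lambda\eta_k/N$, we therefore have $\|\bar M(\mu_0)-M(\lambda)\|\le R\eta_k$.

On $[\mu_0,\lambda_{k+1}]$, integrate $\bar M'(\mu)=(M(\mu)-\bar M(\mu))/(\mu-\lambda)$ and use Lemma 4(c). This yields
$$\|\bar M(\lambda_{k+1})-M(\lambda)\|\le R\eta_k+\log N\,\sqrt{2(\omega_k-\omega_{k+1})+\eta_kR^2}.$$
For $\eta\le1$, we have $\sum\eta_k\le2\ell$ and $\sum\eta_k^2\le2\eta\ell$. Also $\sum(\omega_k-\omega_{k+1})\le R^2$. Summing over $k$ with Cauchy–Schwarz proves part 2. The complexity follows from $\eta\le2A\ell/K$. ∎

**Proof of Corollary 3.** Take $(i,j)=(0,K)$. Since $|X|\le R$,
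$$|\Pi F_0(V_0)-X|\le\min\{2R,\ |\Gamma|+\delta|Z|\}.$$
By (7), the $L^2$ norm of the left side is at most $2\mathcal E+\sqrt d\,\delta+2RN^{-2}$.

Lemma 2 with indicator functions gives $\mathrm{TV}(V_0,U_0)\le2\kappa+N^{-4}$. Pinsker's inequality, applied conditionally on $X$, gives $\mathrm{TV}(U_0,Z)\le R/T$. Total variation does not increase under $\Pi\circ F_0$, and two laws on the ball satisfy $W_2\le2R\sqrt{\mathrm{TV}}$. Since $N^{-1}\le\eta\le\kappa$, the bound follows. The stated $K$ makes $\kappa\le\epsilon^2/R^2$. ∎

## B The Error of the Inverse Steps

**Proof of Lemma 1.** For fixed $\lambda$, the function $\log(d\pi_{\lambda,v}/d\pi_{\lambda,u})(x)$ equals $\lambda\langle v-u,x\rangle$ plus a constant. Hence any posterior $\pi'$, with mean $m'$, satisfies
$$\begin{aligned}\lambda\langle v-u,\ m'-m_\lambda(v)\rangle&=\mathrm{KL}(\pi'\|\pi_{\lambda,u})-\mathrm{KL}(\pi'\|\pi_{\lambda,v})-\mathrm{KL}(\pi_{\lambda,v}\|\pi_{\lambda,u})\\&\le\mathrm{KL}(\pi'\|\pi_{\lambda,u}).\end{aligned} \tag{8}$$

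Let $\Delta_k=V_k-U_k$ and $\bar M_k=(U_{k+1}-U_k)/(\lambda_k\eta_k)$. Write $\omega_k=\omega(\lambda_k)$ for the minimum mean square error of Appendix D. By (3),
$$\Delta_{k+1}=(1+\gamma_k)\Delta_k-\lambda_k(\eta_k-\gamma_k)\big(\bar M_k-m_k(V_k)\big)+\gamma_k(U_k-\lambda_k\bar M_k). \tag{9}$$
Lemma 4(b), averaged over $\mu\in[\lambda_k,\lambda_{k+1}]$, gives $\|U_k-\lambda_k\bar M_k\|\le\sqrt d$.

Apply (8) with $\lambda=\lambda_k$, $u=U_k$, $v=V_k$ and $\pi'=\pi_{\mu,U(\mu)}$. Average over the same interval and use Lemma 4(a) with $\omega(\mu)\ge\omega_{k+1}$. The result is
$$\lambda_k(\eta_k-\gamma_k)\,\mathbb E\langle\Delta_k,\ \bar M_k-m_k(V_k)\rangle\le\frac{b_k}2,\qquad b_k:=\eta_k^2\lambda_k^2\Big(\omega_k-\omega_{k+1}+\frac{\eta_k\omega_k}3\Big).$$

Now take the inner product of (9) with $\Delta_k$ and take expectations:
$$\|\Delta_k\|^2\le\|\Delta_k\|\big(\|\Delta_{k+1}\|+\gamma_k\sqrt d\big)+b_k/2 .$$
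By Young's inequality, $\|\Delta_k\|^2\le(\|\Delta_{k+1}\|+\gamma_k\sqrt d)^2+b_k$. Downward induction from $\Delta_j=0$ gives
$$\|\Delta_i\|\le\Big(\sum_{k=i}^{j-1}b_k\Big)^{1/2}+\sqrt d\sum_{k=i}^{j-1}\gamma_k .$$

Put $g_k=\lambda_k^2\omega_k$, so that $g_k\le g$ for $k\le j$. Since $(1+\eta_k)^{-2}\ge1-2\eta_k$,
$$0\le\lambda_k^2(\omega_k-\omega_{k+1})\le g_k-g_{k+1}+2\eta_kg .$$
By (6), $\sum b_k\le\eta^2g\,(1+\frac73\sum\eta_k)\le\frac92\eta^2g\ell$ and $\sum\gamma_k\le\eta\ell$. Both claims follow. ∎

To prove Lemma 2, we use the potential
$$H_k(u)=\operatorname{tr}C_k(u)+\tfrac12|u-\lambda_km_k(u)|^2\ge0 .$$
It is at most the posterior mean of $|u-\lambda_kx|^2$. Jensen's inequality therefore gives
$$\mathbb E\,e^{H_k(U_k)/4}\le\mathbb E\,e^{|Z|^2/4}=2^{d/2}. \tag{10}$$

**Lemma 3.** *For every $u$, with $u'=\Phi_k(u)$,*
$$\log\frac{\rho_{k+1}(u')\det\nabla\Phi_k(u)}{\rho_k(u)}\le\gamma_kd+\eta_kH_k(u)-\big(\eta_k-\tfrac32\eta_k^2\big)H_{k+1}(u').$$

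**Proof.** Put $\tau=\eta_k/(1+\eta_k)$ and
$$z=u-\lambda_kx,\quad z'=u'-\lambda_{k+1}x,\quad \bar z=u-\lambda_km_k(u),\quad \bar z'=u'-\lambda_{k+1}m_{k+1}(u').$$
Let $\mathbb E'$ denote integration in $x$ against $\pi_{\lambda_{k+1},u'}$. Under this law, $z'$ has mean $\bar z'$ and covariance $C'=C_{k+1}(u')$.

By (3), $z=(1-\tau)z'+\tau(1-\gamma_k/\eta_k)\bar z$. Convexity of the squared norm gives
$$\mathbb E'|z|^2\le(1-\tau)^2\operatorname{tr}C'+(1-\tau)|\bar z'|^2+\tau|\bar z|^2 .$$
Also $\rho_k(u)/\rho_{k+1}(u')=\mathbb E'\exp\big(\frac12|z'|^2-\frac12|z|^2\big)$. By Jensen's inequality,
$$\log\frac{\rho_{k+1}(u')}{\rho_k(u)}\le\tfrac12\mathbb E'\big(|z|^2-|z'|^2\big)\le\frac\tau2|\bar z|^2-\Big(\tau-\frac{\tau^2}2\Big)H_{k+1}(u').$$
By (4), $\log\det\nabla\Phi_k(u)\le\gamma_kd+\eta_k\operatorname{tr}C_k(u)$. Add the two bounds, and use $\tau\le\eta_k$ and $\tau-\tau^2/2\ge\eta_k-\frac32\eta_k^2$. ∎

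**Proof of Lemma 2.** Let $w_k$ be the density of the law of $V_k$ relative to $\rho_k$, so that $w_j=1$. By change of variables, $\log w_k(V_k)-\log w_{k+1}(V_{k+1})$ is the left side of Lemma 3 at $u=V_k$. Sum these bounds and drop the nonpositive term at $j$:
$$\log w_k(V_k)\le d\sum_{l=k}^{j-1}\gamma_l+\eta_kH_k(V_k)+\sum_{l=k+1}^{j-1}\big(\eta_l-\eta_{l-1}+\tfrac32\eta_{l-1}^2\big)H_l(V_l).$$
The coefficients in the last sum are nonnegative, because $\eta_l$ is nondecreasing.

Let $G_k=\{H_l(V_l)\le D\text{ for all }k<l<j\}$. Using $d\le D$, $\gamma_l\le\eta_l^2/2$ and (6), we obtain on $G_k$
$$\log w_k(V_k)\le\eta_k\big(H_k(V_k)-D\big)+\eta D\Big(1+2\sum_l\eta_l\Big)\le\eta_k\big(H_k(V_k)-D\big)+\kappa. \tag{11}$$

Define $G=\{H_l(V_l)\le D\text{ for all }i\le l<j\}$. On $G$, (11) gives $w_k(V_k)\le e^\kappa$. Hence
$$\mathbb E[\psi(V_k)\mathbf 1_G]\le\int\psi\,\mathbf 1_{\{w_k\le e^\kappa\}}\,w_k\,\rho_k\le e^\kappa\,\mathbb E\psi(U_k).$$

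On $G^c$, consider the largest $k<j$ with $H_k(V_k)>D$. Then $G_k$ holds, and this event is determined by $V_k$. By (11), $\eta_k\le1/4$ and (10),
$$\mathbb P\big(G_k,\ H_k(V_k)>D\big)\le e^\kappa\,\mathbb E\,e^{(H_k(U_k)-D)/4}\le e\,2^{d/2}e^{-D/4}\le eN^{-5}.$$
Summing over $k$ and using $N\ge3K$ gives $\mathbb P(G^c)\le N^{-4}$. ∎

## C The Lower Bounds

**The data and the score.** Let $2\delta\le\sigma\le\sigma_*$. Take $\xi\sim\mathcal N(0,\sigma^2I_d)$, independent of $Z$, and let $B=\{|\xi|\le R/2\}$. Let $q_0$ be the law of $\xi$ given $B$, so that Assumption 1 holds. By Markov's inequality,
$$p:=\mathbb P(B^c)\le2^{d/2}e^{-R^2/(16\sigma^2)}\le\epsilon_{\rm score}^2/3 .$$
Since $\mathbb E|Z|^4\le3d^2$, we have $\sigma^2d(1-\sqrt{3p})\le\|X\|^2\le\sigma^2d$. Therefore
$$\big|\,\|X\|-\sigma\sqrt d\,\big|\le R\,\epsilon_{\rm score}\le\epsilon. \tag{12}$$

Use the Gaussian score $s_\phi(y,t)=-y/(\sigma^2+t^2)$. Put $Y=\xi+tZ$ and $b=\mathbb P(B^c\mid Y)$. Then
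$$t\big(s_\phi(Y,t)-\nabla\log q_t(Y)\big)=\mathbb E[Z\mid Y,B]-\mathbb E[Z\mid Y]=\frac{\operatorname{Cov}(Z,\mathbf 1_B\mid Y)}{1-b}.$$
Because $\operatorname{Cov}(Z\mid Y)\preceq I$, this vector has squared norm at most $b/(1-b)$. The density of $q_t$ relative to the law of $Y$ is $(1-b)/(1-p)\le2$. The mean square under $q_t$ is thus at most $p/(1-p)\le\epsilon_{\rm score}^2$, which is Assumption 2.

**The teacher.** Let $v_k=(\sigma^2+t_k^2)^{1/2}$. The teacher multiplies its input by $1-c_k/v_k^2=Q_kv_{k+1}/v_k$. Direct computation gives

- for the Euler teacher, $Q_k=\cos x_k$ with $x_k=\arctan(t_k/\sigma)-\arctan(t_{k+1}/\sigma)$;
- for the frozen-score teacher, $Q_k=\cosh x_k$ with $x_k=\log(v_k/v_{k+1})$.

In both cases $0\le x_k\le\eta_k$. If $\sum\eta_k^2\le1$, every product of consecutive $Q_k$ therefore lies in $[1/2,2]$. For the Euler teacher on an arbitrary grid, every such product lies in $(0,1]$.

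Write $P_n=\prod_{k<n}Q_k$, and suppose that $t_n\le\sigma/2$. Since $T\ge2\sigma$, we have $\sum_{k<n}x_k\ge0.64$ for both teachers. Hence $\frac12\sum_{k<n}x_k^2\ge1/(5K)$. The inequalities $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and $\cosh x\ge1+x^2/2$ give
$$|P_n-1|\ge\frac1{6K}. \tag{13}$$

The teacher preserves the coordinate $w=y/(v_kP_k)$. So the student
$$f_k^{\rm lin}(y)=\frac{v_KP_K}{v_kP_k}\,y$$
has zero consistency error and satisfies the boundary condition. Its Lipschitz constants are at most $\min\{2,3\sigma/t_k\}$, and $3\sigma\le\Lambda/2$.

**Proof of Theorem 2, part 1.** Take $\sigma=\sigma_*$ and $f=f^{\rm lin}$. The condition on $K$ implies $\sigma\ge36\delta$. The output is $\mathcal N(0,s^2I_d)$ with
$$s=\sigma P_K\Big(\frac{1+\delta^2/\sigma^2}{1+\sigma^2/T^2}\Big)^{1/2}.$$
By (13) and $P_K\le2$,
$$|s-\sigma|\ge\frac{\sigma}{6K}-\frac{\delta^2}{\sigma}-\frac{\sigma^3}{T^2}.$$
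Here $\sqrt d\,\delta^2/\sigma\le\epsilon$ and $\sqrt d\,\sigma^3/T^2\le R\Lambda/T\le\epsilon$. With (12), this gives
$$W_2(p_\theta,q_0)\ge\big|s\sqrt d-\|X\|\big|\ge\frac{\sigma\sqrt d}{6K}-3\epsilon\ge\frac{\sigma\sqrt d}{12K}.\qquad∎$$

**Proof of Theorem 2, part 2.** Take $\sigma=4\delta$. The grid condition gives $K\ge2$ and $t_{K-1}\le2\delta$, so (13) applies to $P=P_{K-1}$. Let $r=\mathbb E|Z|\ge\sqrt d/2$, and put
$$\beta=\frac r3\Big|\frac1P-1\Big|\ge\frac{\sqrt d}{72K}\ge4\sqrt{\log\Big(e+\frac{\Lambda}{\epsilon_{\rm cm}\min_kh_k}\Big)} .$$
Choose a $1/\beta$-Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ where $\big||w|-r\big|\le\beta$ and $0$ where $\big||w|-r\big|\ge2\beta$. Set $\chi_0\equiv1$, $\chi_K\equiv0$, and $\chi_k=\chi$ for $0<k<K$. For a unit vector $\mathbf e$, define
$$f_k(y)=f_k^{\rm lin}(y)+\frac\Lambda4\,\chi_k\Big(\frac y{v_kP_k}\Big)\mathbf e .$$
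Then $t_k\operatorname{Lip}(f_k)\le3\sigma+\Lambda/(2\beta)\le\Lambda$. The generator has Lipschitz constant at most $3\sigma=12\delta$.

Only the first and last steps have a nonzero residual. Under the Gaussian marginals, $w$ has the law of $Z$ at the first step and of $Z/P$ at the last. In either case, a nonzero residual requires $\big||Z|-r\big|>\beta/2$. By Gaussian concentration, this event has probability at most $2e^{-\beta^2/8}$. Passing to $q_{t_k}$ at most doubles the probability. Each of the two residuals therefore has $L^2$ norm at most
$$\frac\Lambda2e^{-\beta^2/16}\le\epsilon_{\rm cm}\min_kh_k ,$$
so the instance is admissible.

The output has mean $\Lambda\mathbf e/4$, and $q_0$ has mean zero. Hence $W_2(p_\theta,q_0)\ge\Lambda/4$. ∎

## D Auxiliary Lemma

Let $\omega(\lambda)=\|X-m_\lambda(\lambda X+Z)\|^2$ be the minimum mean square error. It is nonincreasing, since a noisier observation can be simulated from a less noisy one. Comparison with the estimators $0$ and $u/\lambda$ gives $\omega(\lambda)\le\min\{R^2,d/\lambda^2\}$.

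Write $M(\mu)=m_\mu(U(\mu))$. For fixed $\lambda$ and $\mu>\lambda$, put
$$\bar M(\mu)=\frac{U(\mu)-U(\lambda)}{\mu-\lambda}=\frac1{\mu-\lambda}\int_\lambda^\mu M(\nu)\,d\nu .$$

**Lemma 4.** *Under Assumption 1, for $0<\lambda<\mu$:*

(a) $\mathbb E\,\mathrm{KL}\big(\pi_{\mu,U(\mu)}\|\pi_{\lambda,U(\lambda)}\big)\le\lambda(\mu-\lambda)\big(\omega(\lambda)-\omega(\mu)\big)+\frac12(\mu-\lambda)^2\omega(\lambda)$;

(b) $\|U(\lambda)-\lambda M(\mu)\|\le\sqrt d$;

(c) $\|\bar M(\mu)-M(\mu)\|^2\le2\big(\omega(\lambda)-\omega(\mu)\big)+\frac{\mu-\lambda}\lambda\,\omega(\lambda)$.

**Proof.** The quantity $\|M(\nu)\|^2=\|X\|^2-\omega(\nu)$ is nondecreasing in $\nu$. Hence $\|\bar M(\mu)\|\le\|M(\mu)\|$, and
$$J:=\|X\|^2-\mathbb E\langle\bar M(\mu),M(\mu)\rangle\ge\omega(\mu).$$

Given the trajectory $U$, draw $X'\sim\pi_{\mu,U(\mu)}$. Then $(X',U(\mu))$ has the law of $(X,\mu X+Z)$, and $\mathbb E[X'\mid U]=M(\mu)$. Therefore
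$$\mathbb E\langle U(\lambda),X'\rangle=\mu\|X\|^2-(\mu-\lambda)\,\mathbb E\langle\bar M(\mu),M(\mu)\rangle=\lambda\|X\|^2+(\mu-\lambda)J .$$
Since $\|U(\lambda)\|^2=\lambda^2\|X\|^2+d$, it follows that
$$\|U(\lambda)-\lambda X'\|^2=d-2\lambda(\mu-\lambda)J. \tag{14}$$
Conditional Jensen's inequality now gives (b).

By (2), $\frac d{d\nu}\log\rho_\nu(U(\nu))=-\operatorname{div}m_\nu(U(\nu))$, whose expectation is $-\nu\omega(\nu)$. This is the I-MMSE relation of Guo, Shamai and Verdú (2005). The expected divergence in (a) equals
$$\mathbb E\Big[\tfrac12|U(\lambda)-\lambda X'|^2-\tfrac12|U(\mu)-\mu X'|^2+\log\frac{\rho_\lambda(U(\lambda))}{\rho_\mu(U(\mu))}\Big].$$
By (14), it is therefore
$$\int_\lambda^\mu\nu\,\omega(\nu)\,d\nu-\lambda(\mu-\lambda)J. \tag{15}$$
Using $\omega(\nu)\le\omega(\lambda)$ and $J\ge\omega(\mu)$ in (15) gives (a).

Finally, (15) is nonnegative, so $J\le\big(1+\frac{\mu-\lambda}{2\lambda}\big)\omega(\lambda)$. Expanding the square and using $\|\bar M(\mu)\|\le\|M(\mu)\|$ gives $\|\bar M(\mu)-M(\mu)\|^2\le2(J-\omega(\mu))$. This proves (c). ∎
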